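\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\REM}{\mathrm{REM}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{How far can replica symmetry breaking raise the ground-state capacity of supervised Dense Associative Memories?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica symmetry breaking is usually found to change the storage capacity of a Hebbian network very little. We show that this fails for Dense Associative Memories trained on noisy examples with a teacher. For even interaction order $P\to\infty$, we compare the exact ground-state capacity, defined by an extensive energy barrier in the overlap with the class mean, with its zero-temperature replica-symmetric prediction. At fixed dataset parameters, their ratio tends to an explicit constant if the number of examples per archetype is odd, grows like $\sqrt P$ in the Gaussian large-dataset limit, and grows like $P/\log P$ if the number of examples is even. All leading constants are computed. The supremum of the ratio over all dataset sizes and qualities is $(8+o(1))P/\log_2P$. At $P=10$ we exhibit a dataset for which the ratio exceeds $3$. The proofs concern the original Hebbian couplings and use no replica ansatz.
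\end{abstract}

\section{Introduction}

Amit, Gutfreund and Sompolinsky \cite{AGS} computed the storage capacity of the Hopfield network under the replica-symmetric (RS) assumption. That solution is unstable at zero temperature, so one wants to know how much replica symmetry breaking (RSB) adds to it. The accepted answer is: very little. Revising an earlier estimate \cite{CAG}, Steffan and K\"uhn \cite{SK} found that one step of RSB moves the capacity from $0.137905$ to $0.138186$, and by about two per cent for low-activity patterns.

Dense Associative Memories (DAM), whose $N$ neurons interact in groups of $P$, store of order $N^{P-1}$ patterns \cite{Gardner,Newman,KH}. Their one-step (1RSB) theory is developed in \cite{AAAB}. They can also be built from $M$ noisy examples of each pattern, or archetype. The RS theory of the supervised version of this protocol is in \cite{Sup}, and Albanese, Alessandrelli, Annibale and Barra \cite{Source} extended it to 1RSB. From numerical solutions with $P\le10$ they conclude that RSB raises the ground-state capacity slightly, and they expect the RS approximation to improve with $P$.

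Rigorous work has addressed other aspects of these models. Newman \cite{Newman} proved that energy barriers surround the patterns at small load. Bovier and Niederhauser \cite{BN} proved that the equilibrium free energy of the storing DAM tends, for large $P$, to that of Derrida's random energy model (REM) \cite{Derrida}. Variational formulas for the free energy of the pairwise model were obtained recently \cite{Ali,CCM}. We know of no earlier work that determines the size of the RSB correction to the capacity of a network trained on examples, or shows that it can be unbounded.

In this work we determine this correction for the supervised DAM at large even $P$. Let $\gamma_c$ be the exact ground-state capacity, defined through an energy barrier (Definition \ref{def:cap}), and let $\gamma_\RS$ be the capacity given by the zero-temperature RS equation. With $N\to\infty$ first and then $P\to\infty$, Theorem \ref{thm:fixed} gives the following behaviour.
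\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
dataset (fixed) & $\gamma_c/\gamma_\RS$\\\hline
$M=1$ (plain storing) & tends to $1$\\
$M\ge3$ odd & tends to an explicit constant larger than $1$\\
Gaussian large-dataset limit & $\sim C_\rho\sqrt P$, with $C_\rho>0$ explicit\\
$M$ even & $\sim16\,p_0P/\log_2P$, with $p_0$ the probability of a tied vote
\end{tabular}
\end{center}
Theorem \ref{thm:sup} shows that the supremum of the ratio over all dataset sizes and qualities, which may depend on $P$, is $(8+o(1))P/\log_2P$. This is the limit to what any refinement of the ansatz can add to the RS ground-state capacity.

The effect comes from the sites where the examples are tied, or nearly so. The signal leaves the neurons at these sites free. In the RS theory they respond to independent local fields and do not help the other neurons. In the actual network they carry an entropy $S$, and the best energy that the crosstalk can offer is close to $\sqrt{2S}$. Since the square root is concave, a reservoir of free neurons reduces the reward for flipping the informative ones.

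Section \ref{sec:analysis} defines the model, reduces the capacity to the slope of a concave function, and estimates that function. Section \ref{sec:results} contains the two theorems and an example at $P=10$, and Section \ref{sec:conc} discusses their scope. The lemmas are proved in the Appendix.

\section{Supervised dense associative memories in the ground state}\label{sec:analysis}

\subsection{Model and definitions}

Throughout, $P\ge6$ is even and $\sigma\in\Sigma_N=\{-1,1\}^N$. The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform on $\Sigma_N$. Each has $M$ examples $\eta^{\mu,1},\dots,\eta^{\mu,M}$, whose entries agree with those of $\xi^\mu$ independently with probability $(1+r)/2$, where $r\in(0,1)$. As in \cite{Source}, let $\rho=(1-r^2)/(Mr^2)$ and $\mathcal R=r^2(1+\rho)$.

\begin{definition}
The Hamiltonian of the supervised DAM at load $\gamma>0$ is
\[
\mathcal H_N(\sigma)=-\frac1{N^{P-1}}\sum_{\mu=1}^K\sum_{i_1<\dots<i_P}x^\mu_{i_1}\cdots x^\mu_{i_P}\,\sigma_{i_1}\cdots\sigma_{i_P},
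\qquad x_i^\mu=\frac1{M\sqrt{\mathcal R}}\sum_{j=1}^M\eta_i^{\mu,j},
\]
with $K/N^{P-1}\to2\gamma/P!$. The \emph{large-dataset limit}, denoted $M=\infty$, is the model obtained as $M\to\infty$ at fixed $\rho\in(0,\infty)$. It has $x_i^\mu=\xi_i^\mu(1+\sqrt\rho\,z_i^\mu)/\sqrt{1+\rho}$, with independent standard Gaussians $z_i^\mu$. By a \emph{dataset} we mean a pair $(M,r)$ or $(\infty,\rho)$.
\end{definition}

The $x_i^\mu$ are independent copies of a symmetric variable $x$ with $\E x^2=1$. We set
\[
a=\E|x|,\qquad y=\frac{|x|}a,\qquad \lambda=\frac{a^P}{\sqrt{2\gamma}},\qquad
m_\mu(\sigma)=\frac1N\sum_ix_i^\mu\sigma_i,\qquad n(\sigma)=\frac{m_1(\sigma)}a .
\]
Thus $\E y=1$, and $n$ is the order parameter $n_1$ of \cite{Source} multiplied by $\sqrt{1+\rho}/a$. Its maximum tends to $1$ and is attained by the majority vote of the examples. For finite $M$, let $b\ge1/M$ be the smallest positive value of $y$, and let $p_1=\PP(y=b)$. The probability $p_0=\PP(y=0)$ of a tie is zero for odd $M$, while
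\[
p_0=\binom M{M/2}2^{-M}(1-r^2)^{M/2}\le\tfrac12\qquad(M\text{ even}).
\]
We work with $W=-P!\,\mathcal H_N/\sqrt{2\gamma}=\sum_\mu v_\mu$, where $v_\mu$ is the contribution of archetype $\mu$. The signal is $v_1$ and the crosstalk is $V=\sum_{\mu\ge2}v_\mu$.

\begin{definition}\label{def:cap}
The network \emph{retrieves} at load $\gamma$ if there are $n_0\in(0,1)$ and $\eps>0$ such that, with probability tending to one as $N\to\infty$,
\[
\max_{n(\sigma)\ge n_0}W(\sigma)\ \ge\ \max_{|n(\sigma)-n_0|\le\eps}W(\sigma)+\eps N .
\]
The \emph{ground-state capacity} $\gamma_c$ is the supremum of these loads.
\end{definition}

This is a barrier criterion in the spirit of \cite{Newman}. It asks that the ground-state energy at fixed $n$ have a well at positive $n$, which is the well that the self-consistency equation for $n$ locates within a given ansatz.

\begin{definition}
The \emph{RS capacity} $\gamma_\RS$ is the supremum of the loads for which
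\begin{equation}\label{eq:RS}
n=\E\Big[y\,\erf\big(\lambda\sqrt{P/2}\;n^{P-1}y\big)\Big]
\end{equation}
has a solution $n>0$.
\end{definition}

Equation \eqref{eq:RS} is the zero-temperature form of the RS equations \cite[Eq.~(3.14)]{Sup}, \cite[App.~A.2]{Source}, without the truncation used there for numerical work. Let $u(n)$ be the inverse of the increasing map $u\mapsto\E[y\erf(uy/\sqrt2)]$. Then \eqref{eq:RS} reads $\sqrt P\,u(n)=\lambda Pn^{P-1}$, so
\begin{equation}\label{eq:lRS}
\gamma_\RS=\frac{a^{2P}}{2\lambda_\RS^2},\qquad
\lambda_\RS=\inf_{0<n<1}\frac{h_\RS(n)}{Pn^{P-1}},\qquad h_\RS(n)=\sqrt P\,u(n).
\end{equation}

\subsection{Exact analysis via Gaussian comparison}

We now derive the exact counterpart of \eqref{eq:lRS}. Let $X$ be the centred Gaussian process on $\Sigma_N$ with covariance $Nq(\sigma,\tau)^P$, where $q(\sigma,\tau)=\sigma\cdot\tau/N$, independent of the examples. For $A\subset\Sigma_N$ put
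\[
g_N(A)=\frac1N\,\E_X\max_{\sigma\in A}X(\sigma),\qquad A_N(n)=\{\sigma:n(\sigma)\ge n\},
\]
with $g_N(\emptyset)=-\infty$. We use the Slepian and Sudakov--Fernique inequalities, the bound $g_N(A)\le\sqrt{2\ln|A|/N}$, and Gaussian concentration: each tail of $\max_AX/N$ at distance $t$ from its mean is at most $e^{-Nt^2/2}$ (see \cite{BLM}). In this section and in the Appendix, $o(1)$ refers to $N\to\infty$, in probability for random quantities. We fix $\lambda_0=10^{-6}$.

\begin{proposition}\label{prop:exact}
For every dataset and every $n<1$, $g_N(A_N(n))$ converges in probability to a number $G(n)$. The function $G$ is concave, and $h=-G'$ (right derivative) satisfies
\begin{equation}\label{eq:smalln}
h(n)\ge\lambda_0n^5,\qquad 0<n<1 .
\end{equation}
For $\lambda\le\lambda_0$, the network retrieves if and only if
\[
\lambda>\lambda_*:=\inf_{0<n<1}\frac{h(n)}{Pn^{P-1}} .
\]
In particular $\gamma_c\le a^{2P}/(2\min(\lambda_*,\lambda_0)^2)$, with equality if $\lambda_*<\lambda_0$.
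\end{proposition}

The proof rests on three lemmas. The first collects facts about the dataset.

\begin{lemma}\label{lem:data}
For every dataset, $\E e^{tx}\le e^{t^2/2}$ for all real $t$, and $1/3\le a^2\le1$. There is an absolute constant $C$ such that, for all $v>0$,
\[
\PP(y\le v)\le C(v+M^{-1/2}),\qquad \PP(0<y\le v)\le C\sqrt v .
\]
\end{lemma}

A central limit theorem does not suffice to replace $V$ by $X$, because the free neurons could align with other archetypes. The second lemma bounds the cost of such an alignment. For $T\subset\{1,\dots,K\}$ let
\[
A(T,s)=\Big\{\sigma\in A:\sum_{\mu\in T}m_\mu(\sigma)^2\ge s\Big\}.
\]

\begin{lemma}\label{lem:align}
Fix $k\ge1$, $s\in[0,2]$ and $\eps>0$. There is $c>0$ such that, for large $N$, every deterministic nonempty $A$ and every $T$ with $|T|\le k$ satisfy, with probability at least $1-e^{-cN}$,
\[
|A(T,s)|\le|A|\,e^{-N(s-\eps)/2},\qquad g_N(A(T,s))\le g_N(A)-\frac{s^3}{5000}+\eps .
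\]
\end{lemma}

\begin{lemma}\label{lem:univ}
Uniformly in $\sigma$, $v_1(\sigma)/N=\lambda n(\sigma)^P+o(1)$. Moreover, let $A\subset\Sigma_N$ be nonempty sets that depend only on $x^1$.
\begin{enumerate}
\item[(a)] For every $\lambda$, $\max_AV/N\ge g_N(A)-o(1)$.
\item[(b)] If $\lambda\le\lambda_0$, then $\max_AV/N\le g_N(A)+o(1)$.
\item[(c)] If $S>0$, $\PP(|A|\le e^{NS})\to1$ and $\lambda\le a^2/(2\sqrt{2S})$, then $\max_AV/N\le\sqrt{2S}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
\emph{Existence and concavity.} We adapt the argument of Guerra and Toninelli \cite{GT}. The law of $X$ is invariant under sign changes and permutations of the coordinates. We may therefore take $n(\sigma)=N^{-1}\sum_iy_i\sigma_i$, with $y_i=|x_i^1|/a$. For $n\le1$ define the nonempty set
\[
B_N(n)=\Big\{\sigma:\sum_iy_i(1-\sigma_i)\le N(1-n)\Big\},
\]
and let $G_N(n)=\E g_N(B_N(n))\in[0,\sqrt{2\ln2}]$.

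If $N=N_1+N_2$ and $Nn=N_1n_1+N_2n_2$, then $B_N(n)$ contains the product of $B_{N_1}(n_1)$ and $B_{N_2}(n_2)$, built on two blocks of sites. The overlaps $q_1,q_2$ in the blocks satisfy $Nq^P\le N_1q_1^P+N_2q_2^P$, so Slepian's inequality gives
\[
NG_N(n)\ge N_1G_{N_1}(n_1)+N_2G_{N_2}(n_2).
\]
Taking $n_1=n_2$ shows that $G=\lim G_N$ exists. Taking $N_1=N_2$ shows that $G$ is midpoint concave. Being bounded and nonincreasing, it is concave, and continuous on $n<1$.

Let $(y_i')$ be an independent sample, with sets $B'_N$, and fix a small $\delta>0$. After both samples are sorted, $\sum_i|y_i-y_i'|\le N\delta/2$ with probability tending to one. In that case $B_N'(n+\delta)\subset B_N(n)\subset B_N'(n-\delta)$. Averaging over $y'$ gives
\[
G(n+\delta)-o(1)\le g_N(B_N(n))\le G(n-\delta)+o(1).
\]
Since $A_N(n)=B_N(n+1-N^{-1}\sum_iy_i)$, we obtain $g_N(A_N(n))\to G(n)$.

\emph{The slope.} As $X$ is even, $g_N(A_N(0))=g_N(\Sigma_N)$. Lemma \ref{lem:align} with $A=\Sigma_N$, $T=\{1\}$ and $s=a^2n^2\ge n^2/3$ gives $G(n)\le G(0)-\lambda_0n^6$. Concavity then yields \eqref{eq:smalln}.

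\emph{The criterion.} Let $\lambda\le\lambda_0$ and $\Phi(n)=\lambda n^P+G(n)$. By Lemma \ref{lem:univ}, $\max_{A_N(n)}V/N\to G(n)$. Since $G$ is strictly decreasing on $(0,1)$, the maximiser has $n(\sigma)\to n$, and so $W(\sigma)/N\to\Phi(n)$. Conversely, all $\sigma$ with $n\le n(\sigma)\le n+\delta$ satisfy
\[
W(\sigma)/N\le\lambda(n+\delta)^P+G(n)+o(1).
\]
Suppose that $\Phi$ is nonincreasing on $(0,1)$. Covering the range $[n_0,1+o(1)]$ by short intervals gives $\max_{A_N(n_0)}W/N\to\Phi(n_0)$. This value is also reached in every shell around $n_0$, so there is no retrieval. If instead $\Phi(n_0)<\Phi(n_1)$ for some $0<n_0<n_1<1$, the same two estimates give a barrier at $n_0$. Finally, $\Phi$ is nonincreasing exactly when $\lambda\le\lambda_*$.
\end{proof}

\subsection{Large-$P$ analysis via the random energy model}

Let $t(n)$ be the inverse of the increasing map $t\mapsto\E[y\tanh ty]$. By the G\"artner--Ellis theorem, for $0\le n<1$ the quantity $N^{-1}\ln|A_N(n)|$ converges almost surely to
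\begin{equation}\label{eq:S}
S(n)=\min_{t\ge0}\Big\{\E\ln\big(1+e^{-2ty}\big)+t(1-n)\Big\}.
\end{equation}
The minimum is attained at $t(n)$. Thus $S$ is concave and $S'=-t$. The function $\sqrt{2S}$ is concave too, and minus its derivative is
\[
h_\REM(n)=t(n)/\sqrt{2S(n)} .
\]
We write $H(d)=-d\ln d-(1-d)\ln(1-d)$, and recall that $H(d)\le d\ln(e/d)\le2\sqrt d$.

\begin{proposition}\label{prop:G}
(a) Always $G(n)\le\sqrt{2S(n)}$. If $P$ exceeds an absolute constant, then for every dataset
\[
S(n)\ge P^{-3/4}\quad\Longrightarrow\quad G(n)\ge\sqrt{2S(n)}-2P^{-5}.
\]
(b) Let $M$ be odd and $0<\eps<p_1/4$. Let $z_\eps$ be the point that a standard Gaussian exceeds with probability $\eps/p_1$. Then
\[
z_\eps\sqrt\eps\ \le\ \frac{G(1-2b\eps)}{\sqrt{1-(1-4\eps)^P}}\ \le\ \sqrt{2H(\eps)} .
\]
\end{proposition}

Part (a) is a quantitative form, valid on subsets of the cube, of the known REM limit of the $P$-spin glass \cite{Derrida,Tal}. For it we combine a second moment bound with concentration, a device that goes back to Frieze \cite{Frieze}.

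\begin{lemma}\label{lem:second}
Fix $\ell>0$. Let $Y$ be a centred Gaussian process on a finite set $A$, with variances $N$ and correlations $c_{\sigma\tau}>-1$. If $\Delta\ge0$ and
\[
\frac1{|A|^2}\sum_{\sigma,\tau\in A}\exp\Big(N\ell^2\frac{c_{\sigma\tau}}{1+c_{\sigma\tau}}\Big)\le e^{N\Delta+o(N)},
\]
then $\E\max_AY/N\ge\ell-\sqrt{2\Delta}-o(1)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:G}]
(a) The upper bound is the cardinality bound on $g_N$. For the lower bound, apply Lemma \ref{lem:second} to $X$ on $A=A_N(n)$, with $\ell^2=2S$ and $S=S(n)$. Given $\sigma$, at most $\min(|A|,2e^{NH(d)})$ points of $A$ have $|q|=1-2d$. Their correlation $c\le e^{-2Pd}$ satisfies $(1-c)/(1+c)\ge\tanh Pd$. So $\Delta$ can be any upper bound for
\[
\min(S,H(d))-S\tanh Pd,\qquad 0\le d\le\tfrac12 .
\]
For $d\le P^{-20}$ this is at most $2P^{-10}$. For $P^{-20}\le d\le P^{-7/8}$ it is negative when $P$ is large, because $H(d)\le21d\ln P$ while concavity of $\tanh$ gives $S\tanh Pd\ge P^{1/8}d/2$. For larger $d$ it is at most $2e^{-2P^{1/8}}$. Hence $\Delta=2P^{-10}$ is admissible.

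(b) Work on $B_N(1-2b\eps)$. All $y_i$ are at least $b$, so each point of this set differs from $\mathbf 1=(1,\dots,1)$ in at most $\eps N$ sites. There are at most $e^{NH(\eps)}$ such points. The variable $X(\sigma)-q(\sigma,\mathbf 1)^PX(\mathbf 1)$ has variance at most
\[
N\big(1-(1-2\eps)^{2P}\big)\le N\big(1-(1-4\eps)^P\big).
\]
As $\E|X(\mathbf 1)|\le\sqrt N$, the upper bound follows.

The set also contains every configuration $\sigma^I$ obtained from $\mathbf 1$ by flipping a set $I$ of $\lfloor\eps N\rfloor$ sites with $y_i=b$. If $|I\setminus I'|=j$, concavity in $j\in[0,\eps N]$ gives
\[
\E\big(X(\sigma^I)-X(\sigma^{I'})\big)^2=2N\big(1-(1-4j/N)^P\big)\ge2j\,\frac{1-(1-4\eps)^P}\eps .
\]
Here $2j$ is the squared increment of the process $\sum_{i\in I}z_i$, with independent standard Gaussians $z_i$. The maximum of that process is the sum of the largest $\lfloor\eps N\rfloor$ among $(p_1+o(1))N$ Gaussians, whose mean is at least $N(\eps z_\eps-o(1))$. The Sudakov--Fernique inequality gives the lower bound.
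\end{proof}

Both $G$ and $\sqrt{2S}$ are concave. Taking difference quotients with step $P^{-2}$ in part (a), we get for large $P$ and $P^{-2}<n<1$
\begin{align}
h(n)&\ge h_\REM(n-P^{-2})-2P^{-3}&&\text{if }S(n)\ge P^{-3/4},\label{eq:hlow}\\
h(n)&\le h_\REM(n+P^{-2})+2P^{-3}&&\text{if }n+P^{-2}<1\text{ and }S(n+P^{-2})\ge P^{-3/4}.\label{eq:hup}
\end{align}

\section{Results}\label{sec:results}

In Sections \ref{sec:fixed} and \ref{sec:sup} the limit $N\to\infty$ has already been taken. The symbols $\sim$ and $o(1)$ refer to $P\to\infty$ through even values, and $L=\ln P$.

\subsection{The gain at a fixed dataset}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Fix the dataset. If $M$ is finite, then $\gamma_\RS\sim a^{2P}b^2P/(4\ln P)$. Moreover:
\begin{enumerate}
\item[(i)] If $M$ is odd, then
\[
\frac{\gamma_c}{\gamma_\RS}\to\Gamma(b):=\sup_{v>0}\frac{4v(1-e^{-v})\,e^{-bv}}{(1-e^{-v}+ve^{-v})^2}.
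\]
\item[(ii)] If $M$ is even, then
\[
\frac{\gamma_c}{\gamma_\RS}\sim16\,p_0\,\frac P{\log_2P}.
\]
\item[(iii)] If $M=\infty$, let $f=a\sqrt{2(1+\rho)/(\pi\rho)}\,e^{-1/(2\rho)}$ be the density of $y$ at $0$. Then
\[
\gamma_\RS\sim\frac{a^{2P}}{2ef},\qquad\frac{\gamma_c}{\gamma_\RS}\sim\frac{9\sqrt2}{\pi\sqrt e}\,\sqrt{fP}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we shall find $\lambda_*\to0$, so Proposition \ref{prop:exact} gives $\gamma_c/\gamma_\RS=(\lambda_\RS/\lambda_*)^2$ for large $P$. Let $n_P=1-2L/P$. By \eqref{eq:smalln}, for large $P$ and every dataset,
\begin{equation}\label{eq:far}
\frac{h(n)}{Pn^{P-1}}\ge\frac{\lambda_0n^{6-P}}P\ge\frac{\lambda_0P}2\qquad(0<n\le n_P).
\end{equation}
Since $\E y^2\le3$, both $u(n)$ and $t(n)$ are at least $n/3$, so \eqref{eq:far} holds for $h_\RS$ too. The infima found below are bounded, so only $n=1-\delta$ with $\delta<2L/P$ matters. In this range $n^{P-1}\sim e^{-P\delta}$ uniformly.

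We use two elementary facts about a nondecreasing function $k$, with constants $c,\alpha>0$ and $\delta\to0$:
\begin{equation}\label{eq:inf}
\inf_{n>n_P}\frac{k(n)}{n^{P-1}}\sim
\begin{cases}
cL^\alpha&\text{if }k(1-\delta)\sim c\ln^\alpha(1/\delta),\\
c\,(eP/\alpha)^\alpha&\text{if }k(1-\delta)\sim c\,\delta^{-\alpha}.
\end{cases}
\end{equation}
The first value is approached at $\delta=1/(PL)$ and the second at $\delta=\alpha/P$.

For finite $M$ we have $\ln\E[y\erfc(uy/\sqrt2)]\sim-b^2u^2/2$ as $u\to\infty$. Hence $u(1-\delta)\sim\sqrt{2\ln(1/\delta)}/b$, and
\begin{equation}\label{eq:RSfinite}
\lambda_\RS\sim b^{-1}\sqrt{2L/P}.
\end{equation}
This is the claim on $\gamma_\RS$.

\emph{Case (ii).} As $\delta\to0$, $t(1-\delta)\sim\ln(1/\delta)/(2b)$ and $S(1-\delta)\to p_0\ln2$. By \eqref{eq:hlow} and \eqref{eq:hup},
\begin{equation}\label{eq:window}
h(1-\delta)\sim h_\REM(1-\delta)\quad\text{uniformly for }P^{-5/4}\le\delta\le2L/P .
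\end{equation}
Smaller $\delta$ do not affect the infimum to leading order, because $h$ is monotone and $n^{P-1}\to1$ there. By \eqref{eq:inf},
\[
\lambda_*\sim\frac L{2bP\sqrt{2p_0\ln2}},
\]
and comparison with \eqref{eq:RSfinite} gives the claim.

\emph{Case (iii).} The density of $y$ is bounded and continuous on $[0,\infty)$, and
\[
\int_0^\infty w\erfc(w/\sqrt2)\,dw=\frac12,\qquad
\int_0^\infty w(1-\tanh w)\,dw=\int_0^\infty\ln(1+e^{-2w})\,dw=\frac{\pi^2}{24}.
\]
By dominated convergence $u(1-\delta)\sim\sqrt{f/(2\delta)}$, so $\lambda_\RS\to\sqrt{ef}$. In the same way, with $\kappa=f\pi^2/24$,
\[
t(1-\delta)\sim\sqrt{\kappa/\delta},\qquad S(1-\delta)\sim2\sqrt{\kappa\delta},\qquad h_\REM(1-\delta)\sim\tfrac12\kappa^{1/4}\delta^{-3/4}.
\]
For $\delta\ge P^{-5/4}/2$ the entropy is at least of order $P^{-5/8}$, so \eqref{eq:window} holds again. Therefore $\lambda_*\sim\frac12(\kappa/P)^{1/4}(4e/3)^{3/4}$, which gives the claim.

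\emph{Case (i).} Put $n=1-bv/(2P)$ and
\[
\psi_P(v)=\sqrt{2P/L}\;G(n),\qquad\psi(v)=\sqrt{v(1-e^{-v})}.
\]
The function $\psi_P$ is concave and $h(n)=b^{-1}\sqrt{2PL}\,\psi_P'(v)$, with the left derivative. By \eqref{eq:RSfinite},
\[
\lambda_*/\lambda_\RS\sim\inf_{0<v<4L/b}\psi_P'(v)\,e^{bv/2}.
\]
Proposition \ref{prop:G}(b) with $\eps=v/(4P)$ gives $\psi_P\sim\psi$ uniformly on $[v_0,L^2]$, for each fixed $v_0>0$. By concavity, $\psi_P'\to\psi'$ uniformly on compact subsets of $(0,\infty)$.

It remains to control the two ends. For $v\le v_0$, monotonicity of $\psi_P'$ shows that $\psi_P'(v)e^{bv/2}$ is at least $e^{-bv_0/2}$ times its value at $v_0$. For $v_1\le v<4L/b$, with $v_1$ a large constant,
\[
\psi_P'(v)\ge\frac{\psi_P(4v)-\psi_P(v)}{3v}\ge\frac1{4\sqrt v},
\]
so $\psi_P'(v)e^{bv/2}>2$ there, whereas $\psi'(0+)=1$. Letting $P\to\infty$ and then $v_0\to0$, the infimum tends to $\inf_{v>0}\psi'(v)e^{bv/2}=\Gamma(b)^{-1/2}$.
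\end{proof}

\begin{remark}
For odd $M$ we have $b=1/\E|\sum_j\eta_1^{1,j}|$, which equals $1$ only for $M=1$. The inequality between arithmetic and geometric means bounds the ratio in (i) by $e^{(1-b)v}$. Near $v=0$ the ratio equals $e^{(1-b)v}(1-O(v^2))$. Hence $\Gamma(1)=1$, and $\Gamma(b)>1$ for $b<1$. Among fixed datasets, the RS capacity is thus asymptotically exact only for plain storing.
\end{remark}

\begin{remark}
The additional states are accurate. For $\lambda_*<\lambda\le\lambda_0$ and large $P$, \eqref{eq:far} lets us place the barrier at some $n_0\ge n_P$. At a fixed dataset, every configuration beyond it agrees with the majority vote on all untied sites, except for a fraction that vanishes as $P\to\infty$.
\end{remark}

\subsection{The largest possible gain}\label{sec:sup}

Theorem \ref{thm:fixed} leaves open whether a dataset tuned to $P$ could give a larger ratio. To leading order, none beats two very noisy examples.

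\begin{theorem}\label{thm:sup}
As $P\to\infty$ through even values,
\[
\sup_{\rm datasets}\ \frac{\gamma_c}{\gamma_\RS}=(8+o(1))\,\frac P{\log_2P}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:fixed}(ii) with $M=2$, where $p_0=(1-r^2)/2$ and $r$ can be arbitrarily small.

For the upper bound let $\Lambda=8P/\log_2P$. All estimates below are uniform in the dataset, and $c,C$ denote absolute constants. By Proposition \ref{prop:exact}, it suffices to prove that $\lambda_\RS/\sqrt\Lambda\to0$ and that
\begin{equation}\label{eq:goal}
\frac{h(n)}{Pn^{P-1}}\ge(1-o(1))\frac{\lambda_\RS}{\sqrt\Lambda}\qquad\text{uniformly for }0<n<1 .
\end{equation}

\emph{Step 1: small overlaps.} By Lemma \ref{lem:data},
\[
\E[y\erfc(uy/\sqrt2)]\le\frac Cu\,\E[e^{-uy};\,y>0]\le Cu^{-3/2}.
\]
The choice $u=P^{2/3}$ in \eqref{eq:lRS} gives $\lambda_\RS\le CP^{1/6}$. Hence $\lambda_\RS/\sqrt\Lambda\to0$, and \eqref{eq:far} proves \eqref{eq:goal} for $n\le n_P$.

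\emph{Step 2: comparison of the RS and REM slopes.} We claim that
\begin{equation}\label{eq:ratio}
\frac{h_\RS(n)^2}{h_\REM(n)^2}=2PS(n)\frac{u(n)^2}{t(n)^2}\le(1+o(1))\Lambda\qquad(n\ge1-3L/P).
\end{equation}
We have $\erf w\ge\tanh w$ for $w\ge0$. Indeed, the two functions agree at $0$ and at $\infty$, and the ratio of their derivatives is decreasing. Hence
\begin{equation}\label{eq:ut}
u(n)\le\sqrt2\,t(n).
\end{equation}
The trial value $t=P^{1/4}$ in \eqref{eq:S} gives $S(n)\le\PP(y\le L^{-5})\ln2+P^{-1/2}$. The probability here is at most $CL^{-2}$ if $M\ge L^4$, by Lemma \ref{lem:data}, and equals $p_0$ if $M<L^4$. So \eqref{eq:ut} bounds the ratio in \eqref{eq:ratio} by $CP/L^2$, unless $M<L^4$ and $p_0>L^{-2}$.

In that remaining case $M$ is even and $S(n)\le(1+o(1))p_0\ln2$. Also
\[
\frac{p_1}{p_0}=\frac M{M+2}\Big(\frac{1+r}{1-r}+\frac{1-r}{1+r}\Big)\ge1 .
\]
Writing $t=t(n)$, we get $3L/P\ge1-n\ge bp_1e^{-2bt}\ge L^{-6}e^{-2bt}$, so $2bt\ge(1-o(1))L$. For $u=2\sqrt{t/b}$ and every $y\ge b$,
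\[
\erfc(uy/\sqrt2)\le e^{-2ty^2/b}\le e^{-2ty}\le1-\tanh ty .
\]
Thus $u(n)^2\le4t/b$, and $u(n)^2/t^2\le(8+o(1))/L$. The ratio is at most $(16+o(1))p_0P/\log_2P$. As $p_0\le1/2$, this proves \eqref{eq:ratio}.

\emph{Step 3: $n>n_P$ and $S(n)\ge P^{-3/4}$.} Let $n'=n-P^{-2}$. Since $h_\REM(n')\ge n'/4$, inequality \eqref{eq:hlow} gives $h(n)\ge(1-o(1))h_\REM(n')$. Now \eqref{eq:goal} follows from \eqref{eq:ratio} at $n'$ and from
\[
h_\RS(n')\ge\lambda_\RS P(n')^{P-1}=(1-o(1))\lambda_\RS Pn^{P-1}.
\]

\emph{Step 4: $S(n)<P^{-3/4}$.} Choose $n_2<n_1<n$ with $S(n_1)=P^{-3/4}$ and $S(n_2)=4P^{-3/4}$, and let $t_2=t(n_2)$. By concavity and Proposition \ref{prop:G}(a),
\[
h(n)\ge\frac{G(n_2)-G(n_1)}{n_1-n_2}\ge\frac{\sqrt{2S(n_2)}-\sqrt{2S(n_1)}}{2(n_1-n_2)}\ge\frac{h_\REM(n_2)}2\ge\frac{t_2P^{3/8}}6 .
\]
We have $t_2\ge1$, since otherwise Jensen's inequality in \eqref{eq:S} would give $S(n_2)\ge\ln(1+e^{-2})$. Define $n_3>n_2$ by $t(n_3)=P^{1/4}t_2$. By \eqref{eq:S}, $1-n_3\le S(n_3)/t(n_3)\le4/P$. Evaluating \eqref{eq:lRS} at $n_3$ and using \eqref{eq:ut} gives $\lambda_\RS\le Ct_2P^{-1/4}$. Hence $h(n)/P\ge cP^{-3/8}\lambda_\RS$, which is stronger than \eqref{eq:goal}.
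\end{proof}

\subsection{An example at $P=10$}

The constants in the asymptotic proofs are far from optimal. The next statement shows a large correction at an interaction order and an example quality used in \cite{Source}.

\begin{proposition}
For $P=10$, $M=2$ and $r=0.2$, one has $\gamma_\RS<0.003507$ and $\gamma_c>0.010529$. In particular $\gamma_c>3\gamma_\RS$.
\end{proposition}

\begin{proof}
Here $p_0=0.48$ and $a^2=p_1=1/b=0.52$.

\emph{The RS value.} Formula \eqref{eq:lRS} becomes
\[
\lambda_\RS=\frac{0.52}{\sqrt{10}}\,\inf_{z>0}\frac z{\erf(z/\sqrt2)^9}.
\]
The derivative of the logarithm of the last fraction with respect to $\ln z$ is $1-9/\int_0^1e^{z^2(1-s^2)/2}ds$. It is increasing, negative at $z=2.38$ and positive at $z=2.4$. The infimum is therefore at least $2.38/\erf(2.4/\sqrt2)^9>2.761$, and $\lambda_\RS>0.454$.

\emph{The bottom of the well.} Let $A$ be the subcube of configurations that follow the majority on all untied sites. If $q$ is the overlap on the tied sites, the covariance of $X$ on $A$ is $N(w(q)^{10}+o(1))$, with $w(q)=0.52+0.48q$. The constant term of this polynomial corresponds to a Gaussian variable common to all of $A$, which does not affect the expected maximum. Removing it and normalising leaves the limiting correlation
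\[
c(q)=\frac{w(q)^{10}-0.52^{10}}{1-0.52^{10}}.
\]
Let $I(q)=\ln2-H((1-q)/2)\ge q^2/2$. Lemma \ref{lem:second} applies with $\ell=0.78$ and
\[
\Delta=0.48\max_{|q|\le1}\Big\{1.2675\,\frac{c(q)}{1+c(q)}-I(q)\Big\}.
\]
For $q\le0$ the expression in braces is nonpositive. On $[0,\frac12]$, positivity of the coefficients of $c$ gives $c(q)\le0.0134q+0.2251q^2$, so the expression is at most $3.4\times10^{-4}$.

On $[\frac12,1]$ it is at most $F-I$, where $F=1.2675\,w^{10}/(1+w^{10})$. The function $F$ is convex on $[0.5,0.95]$, where $w^{10}<9/11$. Let $T_1$ and $T_2$ be the tangents to the convex function $I$ at $0.7$ and $0.9$. Then
\begin{gather*}
F(0.5)<0.08<T_1(0.5),\qquad F(0.8)<0.34<\min(T_1(0.8),T_2(0.8)),\\
F(0.95)<0.56<T_2(0.95).
\end{gather*}
So $F\le I$ on $[0.5,0.95]$. On $[0.95,1)$ we have $F'<1.56<I'$, so the inequality persists. Hence $\sqrt{2\Delta}<0.0181$ and $g_N(A)\ge0.761-o(1)$.

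\emph{The barrier.} Take $\lambda=0.262$. On $A$ we have $n(\sigma)=1+o(1)$, so Lemma \ref{lem:univ}(a) gives $\max_AW/N\ge1.023-o(1)$. At $n_0=0.88$,
\[
\sqrt{2S(n_0)}=\sqrt{0.96\ln2+1.04H(0.06)}<0.9495,\qquad n_0^{10}<0.2786 .
\]
Since $\lambda<0.52/(2\cdot0.9495)$, Lemma \ref{lem:univ}(c) applies to a thin shell around $n_0$. On that shell,
\[
W/N\le0.262\cdot0.2786+0.9495+o(1)<1.0225+o(1).
\]
So the network retrieves at $\lambda=0.262$. The relation $\gamma=0.52^{10}/(2\lambda^2)$ gives both bounds.
\end{proof}

\section{Conclusions and outlooks}\label{sec:conc}

For the supervised DAM at large even $P$, the error of the RS ground-state capacity is governed by the distribution of the class mean near zero. A gap gives a bounded ratio, a positive density gives order $\sqrt P$, and an atom gives order $P/\log P$. No dataset gives more than $(8+o(1))P/\log_2P$. In the large-dataset limit the density $f$ contains the factor $e^{-1/(2\rho)}$, which is consistent with the mild corrections found in \cite{Source} for $P\le10$.

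The scope of these results is limited in three ways. First, the comparison is at zero temperature. The RS retrieval line is re-entrant \cite{SK,Source}, and we make no claim about its maximum over temperatures. Second, the results are static, and do not say that a dynamics can reach the bottom of the well. Third, the gain is polynomial in $P$, while at a fixed dataset both capacities carry the same exponential factor $a^{2P}$. The unsupervised protocol, whose signal depends on $M$ separate overlaps, is not covered and would be a natural next case.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:data}}

For finite $M$, use $\binom M{2k}\le(M(M-1))^k/(2k)!$ and $\cosh w\le e^{w^2/2}$ to get
\[
\E e^{w\sum_j\eta_1^{1,j}}=\cosh^M w\sum_k\binom M{2k}(r\tanh w)^{2k}\le e^{w^2(M+M(M-1)r^2)/2}=e^{w^2M^2\mathcal R/2}.
\]
This is $\E e^{tx}\le e^{t^2/2}$. For $M=\infty$ the same bound follows from $\cosh w\le e^{w^2/2}$ alone. Expanding at $t=0$ gives $\E x^4\le3$. H\"older's inequality $1\le a^{2/3}(\E x^4)^{1/3}$ then gives $a^2\ge1/3$, and $a\le1$ is clear.

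Since $y\ge|x|$, it suffices to bound $\PP(|x|\le v)$ for $v\le1/2$. Write $|x|=|\sqrt{1-s^2}+sZ|$, where $s^2=\rho/(1+\rho)$ and $Z$ is a standardised binomial or Gaussian variable. For Gaussian $Z$, the density of $\sqrt{1-s^2}+sZ$ on $[-\frac12,\frac12]$ is bounded uniformly in $s$. This settles $M=\infty$. By the Berry--Esseen theorem it also settles finite $M$ with $r\le1/2$. If $r>1/2$, then $s^2\le3/M$, and Chebyshev's inequality gives $\PP(|x|\le\frac12)\le C/M$.

The last bound follows because $\PP(0<y\le v)=0$ when $v<1/M$. \qed

\subsection{Proof of Lemma \ref{lem:align}}

The case $s=0$ is trivial. By Lemma \ref{lem:data}, $\E e^{\theta Nm_\mu(\sigma)^2/2}\le(1-\theta)^{-1/2}$ for $0<\theta<1$. So, for each $\sigma\in A$,
\begin{equation}\label{eq:tail}
\PP(\sigma\in A(T,s))\le(1-\theta)^{-k/2}e^{-\theta Ns/2}.
\end{equation}
Markov's inequality, with $\theta$ close to $1$, proves the first claim.

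For the second, put $g=g_N(A)<2$ and $w^2=s^3/1000$, and consider the near-optimal set
\[
D=\{\sigma\in A:X(\sigma)\ge N(g-w^2/5)\}.
\]
We first show that the event $|D|\ge e^{Ns/5}$ has exponentially small probability. Let $d=s^2/400$, so that $H(d)\le s/10$. On this event, a greedy choice gives at least $e^{Ns/10}/2$ points of $D$ with pairwise $|q|\le1-2d$. Their correlations are at most $1-2d$, so Slepian's inequality gives
\[
g_N(D)\ge\sqrt{2d}\,\sqrt{s/5}-o(1)=w-o(1).
\]
Here $D$ is held fixed and $g_N(D)$ is computed with an independent copy $X'$ of $X$. With conditional probability at least $1/2$, we then have
\[
\frac1N\max_A\Big(X+\frac w2X'\Big)\ge g-\frac{w^2}5+\frac{w^2}2-o(1)=g+0.3\,w^2-o(1).
\]
The mean of the left side is $g\sqrt{1+w^2/4}\le g+0.25\,w^2$. Gaussian concentration now gives $\PP(|D|\ge e^{Ns/5})\le e^{-cN}$.

The set $D$ is independent of the examples. By \eqref{eq:tail} with $\theta=1/2$, it meets $A(T,s)$ with probability at most $e^{-cN}+2^{k/2}e^{-Ns/20}$. On the other hand, for any examples with $g_N(A(T,s))>g-w^2/5+\eps$, concentration shows that the two sets meet with conditional probability at least $1/2$. Such examples therefore have exponentially small probability. \qed

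\subsection{Proof of Lemma \ref{lem:univ}}

Constants here may depend on $P$, $\gamma$ and the dataset. We condition on $x^1$, so that $A$ is deterministic; all bounds are uniform in $A$. Split the crosstalk as
\[
V=\tilde V+R,\qquad\tilde V=\sum_{\mu\ge2}\tilde v_\mu,\qquad\tilde v_\mu(\sigma)=v_\mu(\sigma)\,\mathbf 1\{|v_\mu(\sigma)|\le1\}.
\]
We show that $\tilde V$ behaves like $X$, and that $R$ comes essentially from boundedly many archetypes. A reduction of a similar kind is used for $P=2$ in \cite{Ali}.

\emph{Step 1: the large terms.} By Bernstein's inequality and a union bound, with probability tending to one all $\mu,\nu\le K$ satisfy
\[
|x^\mu\cdot x^\nu/N-\delta_{\mu\nu}|\le N^{-2/5},\qquad\big|\,\|x^\mu\|_1/N-a\big|\le N^{-2/5}.
\]
The estimates of this step hold on that event. Newton's identities express an elementary symmetric polynomial through power sums. The power sum of order $j\ge2$ of the numbers $x_i^\mu\sigma_i$ is at most $(2N)^{j/2}$ in modulus. Therefore, uniformly in $\mu$ and $\sigma$,
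\begin{equation}\label{eq:newton}
v_\mu=\frac N{\sqrt{2\gamma}}\Big[m_\mu^P+O\big(N^{-1}(|m_\mu|+N^{-1/2})^{P-2}\big)\Big].
\end{equation}
This proves the claim on $v_1$. It also shows that $|v_\mu|>1$ forces $|m_\mu|\ge cN^{-1/P}$, and then $v_\mu=(1+o(1))N\lambda(m_\mu/a)^P>0$. In particular $R\ge0$.

By Gershgorin's theorem for the Gram matrix, any set of at most $N^{2/5}$ indices has $\sum m_\mu^2\le2$. Since $2/P<2/5$, fewer than $N^{2/5}$ indices can have $|v_\mu(\sigma)|>1$, so this bound applies to the set of all of them. Fix $\delta>0$, and let $T(\sigma)$ be the set of $\mu\ge2$ with $|v_\mu|>1$ and $|m_\mu|\ge\delta$. Then
\[
|T(\sigma)|\le k:=\lceil2/\delta^2\rceil,\qquad s(\sigma):=\sum_{\mu\in T(\sigma)}m_\mu^2\le2 .
\]
The other indices contribute at most $C\delta^{P-2}$ to $R/N$. Using $|m_\mu|\le a+o(1)$, $P\ge6$ and $a^{-6}\le27$, we obtain
\begin{equation}\label{eq:R}
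0\le R(\sigma)/N\le\lambda\min\big(s(\sigma)/a^2,\ 27s(\sigma)^3\big)+C\delta+o(1).
\end{equation}

\emph{Step 2: the small terms.} We claim that for every $\eps>0$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{eq:lind}
\PP\Big(\big|\max_A\tilde V/N-g_N(A)\big|>\eps\Big)\le e^{-cN}.
\end{equation}
We use Lindeberg's method, as in \cite{CH,Chatterjee}. In the expansion of $\E v_\mu(\sigma)^4$ every site must occur at least twice, which leaves $O(N^{2P})$ terms. Hence
\[
\E|v_\mu(\sigma)|^j\le CN^{j(1-P/2)},\qquad j=2,3,4.
\]
Also $\E v_\mu=0$, and Newton's identities give $(K-1)\E v_\mu(\sigma)v_\mu(\tau)=Nq^P+o(N)$ uniformly. Truncation changes the first and second moments by $O(\E|v_\mu|^3)$.

For $\beta>0$ let $F(U)=\beta^{-1}\ln\sum_{\sigma\in A}e^{\beta U(\sigma)}$, and let $\langle\cdot\rangle_U$ be the associated Gibbs average. For $0\le s\le1$,
\[
\big|\partial_s^3F(U+sw)\big|\le C\beta^2\langle|w|^3\rangle_{U+sw}\le C\beta^2\langle|w|^3e^{\beta|w|}\rangle_U\,\langle e^{\beta|w|}\rangle_U .
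\]
Replace the $\tilde v_\mu$, one at a time, by independent copies of $X/\sqrt{K-1}$. At each replacement, expand to second order around the sum $U$ of the other terms, which is independent of both. The change in $\E F$ is $O(N^{3-3P/2})+o(N/K)$. Summing gives $\E F(\tilde V)=\E F(X)+o(N)$.

For concentration, note that $D_\mu=F(\tilde V)-F(\tilde V-\tilde v_\mu)$ satisfies
\[
|D_\mu|\le1,\qquad|D_\mu|\le e^{2\beta}\langle|\tilde v_\mu|\rangle_{\tilde V-\tilde v_\mu}.
\]
The last Gibbs measure is independent of $x^\mu$. So the Doob martingale of $F(\tilde V)$, which reveals one $x^\mu$ at a time, has increments bounded by $2$ and conditional variances $O(N^{2-P})$. These sum to $O(N)$. By Freedman's martingale form of Bernstein's inequality \cite{Freedman}, deviations of order $N$ have exponentially small probability. Since $0\le F(U)-\max_AU\le N\ln2/\beta$, choosing $\beta$ large proves \eqref{eq:lind}.

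\emph{Step 3: conclusion.} Part (a) follows from \eqref{eq:lind} and $R\ge0$.

For the upper bounds, fix $T\subset\{2,\dots,K\}$ with $|T|\le k$, and $s\in\delta\mathbb Z\cap[0,2]$. Resampling the $x^\mu$ with $\mu\in T$ changes $\tilde V$ by at most $2k$ and makes it independent of $A(T,s)$. So \eqref{eq:lind} also holds for $A(T,s)$, when this set is nonempty. There are polynomially many pairs $(T,s)$. With probability tending to one, \eqref{eq:lind} and Lemma \ref{lem:align} therefore hold for all of them, with $\eps=\delta$.

Given $\sigma\in A$, take $T=T(\sigma)$ and round $s(\sigma)$ down to a grid point $s$. Then $\sigma\in A(T,s)$, and \eqref{eq:R} gives
\[
V(\sigma)/N\le g_N(A(T,s))+\lambda\min(s/a^2,\ 27s^3)+C\delta+o(1).
\]
In case (b) we have $27\lambda\le1/5000$, so the first two terms sum to at most $g_N(A)+\delta$. In case (c) the cardinality bound gives
\[
g_N(A(T,s))\le\sqrt{2S-s+\delta}\le\sqrt{2S}+\frac{\delta-s}{2\sqrt{2S}},
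\]
so they sum to at most $\sqrt{2S}+\delta/(2\sqrt{2S})$. Letting $\delta\to0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:second}}

Let $Z$ count the points with $Y(\sigma)\ge N\ell$. Then $\E Z=|A|e^{-N\ell^2/2-o(N)}$. The Gaussian tail bound for $Y(\sigma)+Y(\tau)$ gives
\[
\E Z^2\le\sum_{\sigma,\tau}e^{-N\ell^2/(1+c_{\sigma\tau})}.
\]
Hence $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-N\Delta-o(N)}$. If $g=\E\max_AY/N$ is smaller than $\ell$, concentration gives $\PP(Z>0)\le e^{-N(\ell-g)^2/2}$. Comparing the two bounds proves the lemma. \qed

\end{document}
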